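\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\BR}{\mathfrak{BR}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\vbar}{\bar{v}}
\newcommand{\ipsrl}{\texttt{inf-iPSRL}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Informed Posterior Sampling without Confidence Sets:\\
A Short Regret Proof for Average-Reward MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit posterior sampling in average-reward MDPs when the agent is given
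offline data before it starts to act. Tang, Ye, Hao, Jain and Wen bounded its
Bayesian regret in terms of the probability that the first sampled policy differs
from the optimal one. We give a short, elementary proof of their theorem, under
the same assumptions and with no loss in any constant. The proof uses no empirical
transition estimates, confidence sets or quoted concentration inequalities.
Instead, the sampled and true models are compared directly through the multinomial
theorem. The resulting bound is slightly stronger than the original: two of its
terms each lose a logarithmic factor.
\end{abstract}

\section{Introduction}

A reinforcement learning agent pays for exploration with reward. Offline data, such
as demonstrations by an expert, should lower this price, and an agent that can
almost identify the optimal policy in advance should pay almost nothing. Posterior
sampling offers a natural way to use such data: condition the prior on it, draw a
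model, and act optimally for that model until it is time to draw again.

Tang et al.~\cite{tang} made the benefit quantitative for average-reward Markov
decision processes (MDPs). Their algorithm, \ipsrl{}, redraws the model on a
schedule fixed in advance. Their main theorem bounds its Bayesian regret over $T$
steps, for every prior and every schedule, in terms of the probability
$\varepsilon$ that the first policy played is not the optimal one. For a suitable
schedule the bound is a constant plus $\tilde{\mathcal O}(\sqrt{\varepsilon T})$.
Most of their proof is spent on the distance between the sampled and true
transition kernels. Both are placed in a confidence set around an empirical kernel,
and the confidence radii are then summed along the trajectory.

In this paper, we prove the theorem without that construction. The idea is that
\emph{two distributions that are far apart cannot both make the same counts
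likely}. The true model makes the observed transition counts reasonably likely,
because there are few possible count vectors. So does the sampled model, because it
has the same joint law with the data. Hence the two models are close.

\textbf{Related Work.}
The closest work is \cite[Theorem~3.1 and Appendix~B]{tang}, which contains the
only earlier proof of the theorem that we know. A finite-horizon bound in terms of
$\varepsilon$ was given by Hao et al.~\cite{hao}. We keep two observations from
\cite{tang}, and reprove both: the mismatch probability does not increase over
time, and the true and sampled gains have the same expectation on the mismatch
event.

Transferring a statement from the true model to a posterior sample is the basic
device of Russo and Van Roy~\cite{russo} and Osband et al.~\cite{osband}. Ouyang et
al.~\cite{ouyang} applied it to average-reward MDPs with data-dependent episodes.
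Recently, Goo and Hong~\cite{goo} obtained the minimax leading rate for
finite-horizon MDPs, uniformly over priors. These analyses all use confidence sets.
Our summation over visits adapts \cite[Appendix~B]{osband}, which builds on
\cite{jaksch} and already pays separately for the first visits to each
state-action pair.

The ingredients of our comparison of the two models are classical. Counting the
possible count vectors is the starting point of the method of
types~\cite{csiszar}. Writing a product as a minimum times a maximum is the usual
step in proving Le Cam's inequality between Hellinger affinity and total variation
\cite[Section~2.4]{tsybakov}. Likelihood and Hellinger arguments have also been
used to analyze optimistic variants of posterior sampling~\cite{agarwal}.

\paragraph{Main contributions.}
(i) We give a self-contained proof of the main theorem of \cite{tang} in three
short lemmas.
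(ii) We replace its confidence-set analysis by one moment bound on the distance
between the sampled and true models, valid for any prior and for adaptively
collected data.
(iii) We obtain a sharper regret bound from the same argument.

\section{Preliminaries}

\paragraph{Notations.}
Logarithms are natural unless a base is shown, and $0^0=1$. For vectors,
$p\cdot f$ is the inner product, and $\wedge$ and $\vee$ are the coordinatewise
minimum and maximum. If $p,\tilde p$ are probability vectors at total variation
distance
$d=\TV(p,\tilde p):=\frac12\|p-\tilde p\|_1=\sum_s(\tilde p(s)-p(s))_+$, then
\begin{equation}\label{eq:tv}
\|p\wedge\tilde p\|_1=1-d,\qquad \|p\vee\tilde p\|_1=1+d,\qquad
(\tilde p-p)\cdot f\le bd\quad\text{whenever }0\le f\le b.
\end{equation}

\paragraph{Problem formulation.}
The setting is that of \cite[Sections~2--3]{tang}. The state and action spaces
$\cS,\cA$ have finite sizes $S,A$. The reward function
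$r:\cS\times\cA\to[0,1]$ and the law of the initial state $s_0$ are known. A model
$\theta\in\varTheta$ assigns a next-state distribution $\theta_x$ to each pair
$x=(s,a)$. The true model $\theta^\star$ is drawn from an arbitrary prior on
$\varTheta$. As usual, the functions of $\theta$ below are taken to be measurable.

\begin{assumption}\label{as:comm}
Every model in $\varTheta$ is communicating.
\end{assumption}

By standard theory \cite[Chapters~8--9]{puterman}, each model then has an optimal
gain $\bar r^\star(\theta)$, independent of the initial state, and a relative value
function $v_\theta$ with
\[
\bar r^\star(\theta)+v_\theta(s)
=\max_{a\in\cA}\bigl[r(s,a)+\theta_{(s,a)}\cdot v_\theta\bigr],\qquad s\in\cS .
\]
A fixed deterministic planner returns a policy $\pi_\theta:\cS\to\cA$ that attains
this maximum in every state.

\begin{assumption}\label{as:span}
The span of $v_\theta$ is at most $\vbar$ for every $\theta\in\varTheta$.
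\end{assumption}

After subtracting its minimum from $v_\theta$, we may assume
$0\le v_\theta\le\vbar$.

Before time $0$ the agent sees an offline dataset $\mathcal D_0$ whose conditional
law given $\theta^\star$ is known. In \cite{tang} it is a trajectory of a softmax
expert, but its form plays no role here. Writing $x_t=(s_t,a_t)$ for the online
state-action pairs, the Bayesian regret is
\[
\BR_T:=\sum_{t=0}^{T-1}\E\bigl[\bar r^\star(\theta^\star)-r(x_t)\bigr].
\]

\section{Informed posterior sampling and its regret}

The \ipsrl{} algorithm of \cite{tang} takes deterministic episode lengths
$T_1,T_2,\ldots\ge1$. Episode $k$ starts at time $t_k:=\sum_{j<k}T_j$, when the
available data generate the $\sigma$-field
$\cF_k:=\sigma(\mathcal D_0,x_0,\dots,x_{t_k-1},s_{t_k})$. Using fresh randomness,
the agent draws $\tilde\theta^k$ from the posterior
$\Pr(\theta^\star\in\cdot\mid\cF_k)$. It then follows
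$\tilde\pi^k:=\pi_{\tilde\theta^k}$ for $T_k$ steps. We use only two properties of
this process, both of which hold by construction.
\begin{itemize}
\item[(P1)] Given $\cF_k$, the models $\theta^\star$ and $\tilde\theta^k$ are
independent and identically distributed.
\item[(P2)] Given $\theta^\star$ and all data and samples generated up to and
including $a_t$, the state $s_{t+1}$ has law $\theta^\star_{x_t}$.
\end{itemize}

\subsection{Prior dependent bound}

Fix a horizon $T\ge1$, let $\pi^\star:=\pi_{\theta^\star}$, and set
\[
\varepsilon:=\Pr(\tilde\pi^1\ne\pi^\star),\qquad
K:=\max\{k:t_k<T\},\qquad \tau:=\max_{k\le K}T_k .
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:comm} and~\ref{as:span}, for every prior and every
schedule, \ipsrl{} has
\begin{equation}\label{eq:new}
\BR_T\le \vbar+2\vbar\varepsilon K
+\vbar\min\Bigl\{\varepsilon T,\;
SA\tau+\sqrt{8\varepsilon SAT\log(KT^S)}\Bigr\}.
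\end{equation}
In particular,
\begin{equation}\label{eq:old}
\BR_T\le\vbar+2\vbar(R_1+R_2+R_3),
\end{equation}
where
\begin{align*}
R_1&:=\varepsilon K,\\
R_2&:=\sqrt{\varepsilon S^2AT\log(2SAKT)
      \Bigl[1+\log\Bigl(\frac{T}{SA}+1\Bigr)\Bigr]},\\
R_3&:=\min\Bigl\{\varepsilon T,\;SA\tau\log_2\Bigl(\frac{T}{SA}+1\Bigr)\Bigr\}.
\end{align*}
\end{theorem}

Theorem~3.1 of \cite{tang} is \eqref{eq:old} with $3\vbar$ in place of the leading
$\vbar$. The bound \eqref{eq:new} also dispenses with the bracketed factor in $R_2$
and the logarithm in $R_3$. The complete proof is in Appendix~\ref{app:main}. For
the linearly growing schedules proposed in \cite{tang}, it gives the following
explicit rate; the choice $\hat\varepsilon=1$ is the schedule $T_k=k$.

\begin{corollary}\label{cor:linear}
If $\hat\varepsilon\in(0,1]$, $\hat\varepsilon\ge\varepsilon$ and
$T_k=\lceil\hat\varepsilon k\rceil$, then
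\[
\BR_T\le\vbar+\vbar\bigl(6+4SA+4S\sqrt{A\log T}\bigr)\sqrt{\hat\varepsilon T}.
\]
\end{corollary}

\subsection{Comparison with the original proof}

Each of our three lemmas replaces one part of \cite[Appendix~B]{tang}.

\emph{Reducing regret to model error.} The original proof makes one Bellman
expansion for episodes with $\tilde\pi^k=\pi^\star$ and a second, with three terms,
for the other episodes. It also tracks the switches between the two kinds.
Lemma~\ref{lem:reduce} makes a single expansion, in a model that is the true one
when the policies agree and the sampled one otherwise.

\emph{Bounding the model error.} The original proof introduces empirical kernels
and quotes the $L_1$ deviation inequality of Weissman et al.~\cite{weissman}. It
builds confidence sets by a union bound over pairs and sample sizes, and then tunes
and pays for their failure probability. Lemma~\ref{lem:close} replaces all of this,
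including the quoted inequality, by the multinomial theorem and a count of the
possible outcomes. This is the main change.

\emph{Summing the errors.} The original proof separates the times at which a visit
count has doubled within an episode, and bounds the number of such episodes by
induction. It treats the remaining times by a harmonic sum of squared radii.
Lemma~\ref{lem:sum} lists only the visits made under a wrong policy and sums
$j^{-1/2}$. The two logarithms that we save come from the doubling argument and the
harmonic sum.

\begin{remark}
Tang et al.\ also show that, under further assumptions on the models and the
expert, $\varepsilon$ decays exponentially in the size of $\mathcal D_0$
\cite[Lemmas~3.5 and~3.9]{tang}. That estimate is separate from the regret theorem.
We neither use nor reprove it, and it can be substituted into \eqref{eq:new}
unchanged.
\end{remark}

\section{Conclusions}

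We have shown that the prior-dependent regret bound for \ipsrl{} follows from one
Bellman expansion, one multinomial inequality and one count of visits. The same
argument gives a slightly better bound than the original.

\paragraph{Limitations and future work.}
The argument is tabular, needs exact posterior samples, and leaves the polynomial
dependence on $S$ and $A$ as it was in \cite{tang}. It would be interesting to know
whether the variance method of \cite{goo} can improve that dependence while keeping
the factor $\sqrt\varepsilon$.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

End the last episode at the horizon by resetting $t_{K+1}:=T$. For $k\le K$ and
$x\in\cS\times\cA$, define
\[
I_k:=\mathbf 1\{\tilde\pi^k\ne\pi^\star\},\qquad
d_k(x):=\TV(\theta^\star_x,\tilde\theta^k_x),\qquad
N_k(x):=\#\{0\le t<t_k:x_t=x\}.
\]
The total model error met while following a wrong policy is
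\[
W:=\sum_{k=1}^K I_k\sum_{t=t_k}^{t_{k+1}-1}d_k(x_t).
\]
We first reduce the regret to $W$.

\begin{lemma}\label{lem:reduce}
We have $\E[I_k]\le\varepsilon$ for all $k$, and
$\BR_T\le\vbar+2\vbar\varepsilon K+\vbar\,\E[W]$.
\end{lemma}

\begin{proof}
By (P1), $1-\E[I_k]=\sum_\pi\E[\Pr(\pi^\star=\pi\mid\cF_k)^2]$. Each summand is the
second moment of a martingale, so it is nondecreasing in $k$. Hence
$\E[I_k]\le\E[I_1]=\varepsilon$.

Define
\[
\theta^k:=\begin{cases}\tilde\theta^k&\text{if }I_k=1,\\
\theta^\star&\text{if }I_k=0,\end{cases}
\qquad v_k:=v_{\theta^k}.
\]
In both cases $\pi_{\theta^k}=\tilde\pi^k$. Swapping $\theta^\star$ and
$\tilde\theta^k$ preserves their joint law and leaves $I_k$ unchanged. Thus
$\E[I_k\bar r^\star(\tilde\theta^k)]=\E[I_k\bar r^\star(\theta^\star)]$, which
gives $\E[\bar r^\star(\theta^k)]=\E[\bar r^\star(\theta^\star)]$.

For $t_k\le t<t_{k+1}$, the Bellman equation of $\theta^k$ and \eqref{eq:tv} give
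\[
\bar r^\star(\theta^k)-r(x_t)
=\theta^k_{x_t}\cdot v_k-v_k(s_t)
\le\theta^\star_{x_t}\cdot v_k-v_k(s_t)+\vbar I_kd_k(x_t).
\]
Since $v_k$ is a function of $(\theta^\star,\tilde\theta^k)$, (P2) gives
$\E[\theta^\star_{x_t}\cdot v_k]=\E[v_k(s_{t+1})]$. Taking expectations and summing
over the deterministic episodes,
\[
\BR_T\le\E\Bigl[\sum_{k=1}^K\bigl(v_k(s_{t_{k+1}})-v_k(s_{t_k})\bigr)\Bigr]
+\vbar\,\E[W].
\]
Replacing $v_k$ by $v_{\theta^\star}$ changes the $k$th summand by at most
$2\vbar I_k$, whose mean is at most $2\vbar\varepsilon$. After this replacement the
sum telescopes and is at most $\vbar$.
\end{proof}

Next we show that the two models are close at pairs that have been visited often.

\begin{lemma}\label{lem:close}
For every $k\le K$ and every pair $x$,
\[
\E\bigl[\exp\bigl(\tfrac12N_k(x)\,d_k(x)^2\bigr)\bigr]\le T^S .
\]
\end{lemma}

\begin{proof}
For $u\in[0,\infty)^{\cS}$ and a vector $c$ of nonnegative integers with sum $n$,
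let
\[
L_u(c):=\frac{n!}{\prod_s c(s)!}\prod_{s}u(s)^{c(s)} .
\]
This is one term in the multinomial expansion of $\|u\|_1^n$, so
$L_u(c)\le\|u\|_1^n$. Put $p:=\theta^\star_x$, $\tilde p:=\tilde\theta^k_x$ and
$d:=d_k(x)$. The product of two numbers equals their minimum times their maximum,
so by \eqref{eq:tv},
\begin{equation}\label{eq:product}
L_p(c)\,L_{\tilde p}(c)=L_{p\wedge\tilde p}(c)\,L_{p\vee\tilde p}(c)
\le(1-d)^n(1+d)^n\le e^{-nd^2}.
\end{equation}

Let $C(s):=\#\{0\le t<t_k:x_t=x,\ s_{t+1}=s\}$. The vector $C$ has sum $N_k(x)$ and
lies in $\{0,\dots,T-1\}^{\cS}$, a set of size $T^S$. Although visits are chosen
adaptively, every $c$ satisfies
\begin{equation}\label{eq:counts}
\Pr(C=c\mid\theta^\star)\le L_p(c).
\end{equation}
To see this, fix a word $y_1\cdots y_n$ in which each state $s$ occurs $c(s)$
times. Let $E_j$ be the event that $x$ is visited at least $j$ times and its first
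$j$ visits lead to $y_1,\dots,y_j$. Splitting according to the time of the $j$th
visit and using (P2), we get
$\Pr(E_j\mid\theta^\star)\le p(y_j)\Pr(E_{j-1}\mid\theta^\star)$. Hence
$\Pr(E_n\mid\theta^\star)\le\prod_sp(s)^{c(s)}$. If $C=c$, then $E_n$ occurs for
one of the $n!/\prod_sc(s)!$ such words, and \eqref{eq:counts} follows.

By \eqref{eq:counts}, $L_p(C)>0$ almost surely, and
\[
\E\Bigl[\frac1{L_p(C)}\Bigr]
=\E\Bigl[\sum_{c:\,L_p(c)>0}\frac{\Pr(C=c\mid\theta^\star)}{L_p(c)}\Bigr]\le T^S .
\]
Since $C$ is $\cF_k$-measurable, (P1) shows that $(\tilde p,C)$ has the same law as
$(p,C)$. Both statements therefore hold for $\tilde p$ as well. Finally,
\eqref{eq:product} at $c=C$ and the AM--GM inequality give
\[
\exp\bigl(\tfrac12N_k(x)\,d^2\bigr)
\le\frac1{\sqrt{L_p(C)L_{\tilde p}(C)}}
\le\frac12\Bigl(\frac1{L_p(C)}+\frac1{L_{\tilde p}(C)}\Bigr),
\]
and we take expectations.
\end{proof}

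It remains to add up the errors.

\begin{lemma}\label{lem:sum}
$\E[W]\le\min\bigl\{\varepsilon T,\;
SA\tau+\sqrt{8\varepsilon SAT\log(KT^S)}\bigr\}$.
\end{lemma}

\begin{proof}
Let $m_x$ be the number of visits to $x$ before time $T$ in episodes with $I_k=1$.
By Lemma~\ref{lem:reduce}, $\sum_x\E[m_x]=\sum_k(t_{k+1}-t_k)\E[I_k]\le\varepsilon T$.
Since $W\le\sum_xm_x$, this proves the first bound.

Let $M_x:=\max_{k\le K}N_k(x)d_k(x)^2$. By Jensen's inequality and
Lemma~\ref{lem:close},
\[
\E[M_x]\le2\log\sum_{k=1}^K\E\bigl[e^{N_k(x)d_k(x)^2/2}\bigr]\le2\log(KT^S).
\]
List the $m_x$ visits in order of time. Each of the first $\tau$ contributes at
most $1$ to $W$. Suppose visit number $\tau+j$, with $j\ge1$, falls in episode $k$.
That episode contains at most $\tau$ visits, so $N_k(x)\ge j$, and the visit
contributes $d_k(x)\le\sqrt{M_x/j}$. Using $\sum_{j\le m}j^{-1/2}\le2\sqrt m$ and
then the Cauchy--Schwarz inequality,
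\[
\E[W]\le SA\tau+2\sum_x\E\bigl[\sqrt{M_xm_x}\bigr]
\le SA\tau+2\Bigl(\sum_x\E[M_x]\Bigr)^{1/2}\Bigl(\sum_x\E[m_x]\Bigr)^{1/2}.
\]
The last two sums are at most $2SA\log(KT^S)$ and $\varepsilon T$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:reduce} and~\ref{lem:sum} give \eqref{eq:new}. For \eqref{eq:old},
we check that the minimum in \eqref{eq:new} is at most $2R_2+2R_3$. Let
$z:=T/(SA)$.

If $z\le2$, concavity gives $\log_2(1+z)\ge z/2$. Then
$SA\tau\log_2(1+z)\ge T/2$, so $\varepsilon T\le2R_3$.

If $z>2$, then $\log_2(1+z)\ge\log(1+z)\ge1$. Together with
$\log(KT^S)\le S\log(2SAKT)$, this shows that the minimum is at most
\[
\min\{\varepsilon T,SA\tau\}+\sqrt{8\varepsilon SAT\log(KT^S)}\le R_3+2R_2 .
\qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{cor:linear}}

Let $y:=\sqrt{\hat\varepsilon T}$, so that $\hat\varepsilon\le y$. From
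$T>t_K\ge\hat\varepsilon(K-1)^2/2$ we get
$\varepsilon K\le\hat\varepsilon K\le\hat\varepsilon+\sqrt2\,y\le3y$, and hence
$\tau\le1+3y$. Treating $y\le1$ and $y>1$ separately,
\[
\min\{\varepsilon T,SA\tau\}\le\min\{y^2,SA(1+3y)\}\le4SAy .
\]
Finally, $K\le T$ gives $\log(KT^S)\le2S\log T$, so the square root in
\eqref{eq:new} is at most $4Sy\sqrt{A\log T}$. Substituting these three bounds into
\eqref{eq:new} proves the corollary. \qed

\end{document}
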